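\documentclass[letterpaper,12pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\argmin}{\mathop{\operatorname{argmin}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Asynchronous Partitioned Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary convergence proof for the partitioned dual decomposition
algorithms of Notarnicola, Carli and Notarstefano. It rests on the quadratic
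growth of a strongly convex function and on the divergence of the harmonic
series. It uses no conjugate functions, no duality theorem, no optimal
multiplier and no result on coordinate methods. One argument covers the
synchronous and the asynchronous algorithm, and gives almost sure convergence
of the dual cost and of the primal variables without a constraint
qualification. The original asynchronous step-size bound contains a
miscalculated Lipschitz constant, so we prove the theorem with the correct one.
The original statement follows on every graph of maximum degree at most eight,
and we show that it is false on every other graph.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many network optimization problems the cost and the constraints of an agent
involve only its own state and those of its neighbors. For such
\emph{partitioned} problems, Notarnicola, Carli and Notarstefano~\cite{ncn}
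designed a synchronous dual decomposition algorithm (PDD) and an asynchronous
one (AsynPDD). Their main theorem says that the dual cost generated by AsynPDD
converges with high probability to the optimal cost. Our aim is to prove this
convergence from first principles.

Two lines of earlier work are relevant: the analysis of randomized and
asynchronous dual methods, and that of Dykstra's projection algorithm.

The proof in~\cite{ncn}, modeled on~\cite{nn}, imports three results. These are
the smoothness of the conjugate of a strongly convex function, the complexity
theorem for randomized coordinate descent in~\cite{rt}, and strong duality
under a constraint qualification. The shortest alternative we know replaces the
second result by the Lyapunov argument of Nesterov~\cite{nesterov} and Lu and
Xiao~\cite{luxiao}. That argument tracks the distance to an optimal multiplier,
and leaves the other two results in place. In~\cite{necoara} linear rates are
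obtained under further regularity. In~\cite{lin} an asynchronous dual
subgradient method is studied by stochastic approximation. In~\cite{bianchi}
bounded delays are handled under Slater and rank conditions, which make the
dual level sets bounded.

Boyle and Dykstra~\cite{boyle} proved convergence of Dykstra's algorithm by an
argument that needs no optimal multiplier; see~\cite{gaffke} for its dual form.
Their idea is that square-summable increments force a certain inner product to
vanish along a subsequence. Pang~\cite{pang}, whose work is the closest to ours
in method, carried it over to a deterministic distributed scheme with exact
block maximization. The underlying $O(\sqrt t)$ bound on the multipliers also
appears in~\cite{su}, and deterministic dual ascent with an unattained dual
optimum is considered in~\cite{essential}. The last step of our proof is the
Boyle--Dykstra idea.

Our main contribution is to show that this idea, combined with the usual ascent
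estimate, replaces all three imported results. The estimate is obtained
directly from the Lagrangian by completing a square, so the dual function is
never differentiated. Probability enters through a single expectation, and the
absence of a duality gap comes out as a consequence.

The statement itself needs one correction. The constant $L_i$ in the step-size
rule of~\cite{ncn} is meant to be a block Lipschitz constant of the dual
gradient, but at nodes of high degree it need not be one. The asynchronous
theorem is then false as printed. We prove it on every graph for step-sizes
below $2/\ell_i$, where $\ell_i$ is the correct constant, and we recover the
printed rule on exactly those graphs where it is valid. The synchronous theorem
needs no correction.

Section~\ref{sec:setup} recalls the problem, the algorithms and the original
statements. Section~\ref{sec:analysis} contains the entire convergence proof,
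and Section~\ref{sec:example} gives the counterexample. An appendix, not used
elsewhere, treats a discrepancy between the pseudocode of~\cite{ncn} and the
iteration analyzed there.

\section{Problem Set-up and Distributed Algorithms}
\label{sec:setup}

\subsection{Problem Set-up}

Let $\GG$ be a connected undirected graph on $\until{n}$, $n\ge2$. Node $i$ has
neighbor set $\nbrs_i$, degree $d_i=|\nbrs_i|$ and state $x_i\in\real^{m_i}$.
The problem is
\begin{equation}
\begin{split}
  \min_x\;&\sum_{i=1}^n f_i\big(x_i,\{x_j\}_{j\in\nbrs_i}\big)\\
  \text{subj.\ to}\;&\big(x_i,\{x_j\}_{j\in\nbrs_i}\big)\in X_i,
  \qquad i\in\until{n}.
\end{split}
\label{eq:problem}
\end{equation}

\begin{assumption}
\label{ass:cost}
Each $f_i$ is real-valued, and $f_i-\frac{\sigma_i}{2}\|\cdot\|^2$ is convex
for some $\sigma_i>0$.
\end{assumption}

\begin{assumption}
\label{ass:sets}
Each $X_i$ is convex and compact, and problem~\eqref{eq:problem} is feasible.
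\end{assumption}

The problem then has a unique solution $x^\star$, with cost $f^\star$.
In~\cite{ncn} the relative interiors of the constraint sets are required to
meet. We keep only feasibility.

Node $i$ holds copies $y^{(i)}=(x_i^{(i)},\{x_j^{(i)}\}_{j\in\nbrs_i})$ of the
states it needs. Let $y$ stack the vectors $y^{(i)}$, and put
$X=X_1\times\dots\times X_n$ and $F(y)=\sum_i f_i(y^{(i)})$. The disagreement
of node $i$ with a neighbor $j$ is
\[
  A_{ij}y=\big(x_i^{(i)}-x_i^{(j)},\;x_j^{(i)}-x_j^{(j)}\big).
\]
Let $A_i$ stack the matrices $A_{ij}$, $j\in\nbrs_i$, and let $A$ stack the
$A_i$. Then~\eqref{eq:problem} amounts to minimizing $F(y)$ subject to $y\in X$
and $Ay=0$. The solution $y^\star$ consists of copies of the $x_i^\star$.

Attach multipliers $(\lambda_i^{(i,j)},\lambda_j^{(i,j)})$ to $A_{ij}$, and
stack them in the same way into $\Lambda_i$ and $\Lambda$. Define
\[
  \LL(y,\Lambda)=F(y)+\Lambda^\top Ay,\qquad
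  y(\Lambda)=\argmin_{y\in X}\LL(y,\Lambda),\qquad
  q(\Lambda)=\LL(y(\Lambda),\Lambda).
\]
The minimization splits over the nodes, and $y^{(i)}(\Lambda)$ depends only on
the multipliers of node $i$ and its neighbors. We write
$\|u\|_\sigma^2=\sum_i\sigma_i\|u^{(i)}\|^2$, and $\|g\|_W^2=g^\top Wg$ for
$W\succeq0$.

\subsection{The Algorithms and the Original Statements}

Both algorithms start from an arbitrary fixed $\Lambda(0)$ and use constant
step-sizes $\alpha_i>0$. At iteration $t$ they set
\begin{equation}
  \Lambda_i(t+1)=
  \begin{cases}
    \Lambda_i(t)+\alpha_iA_i\,y(\Lambda(t)) & \text{if node $i$ is active},\\
    \Lambda_i(t) & \text{otherwise},
  \end{cases}
\label{eq:algorithm}
\end{equation}
after which the affected local minimizers are recomputed. In PDD all nodes are
active at every iteration. In AsynPDD the nodes have independent timers with
i.i.d.\ exponential waiting times of a common rate, and only the node $i_t$
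whose timer fires is active. By memorylessness, the indices $i_t$ are
independent and uniform on $\until{n}$.

The step-size rules of~\cite{ncn} are expressed through
\begin{equation}
  L_i=\sqrt{2\textstyle\sum_{j\in\nbrs_i}c_{ij}^2},\qquad
  c_{ij}=\frac1{\sigma_i}+\frac1{\sigma_j}.
\label{eq:L}
\end{equation}
Theorem~III.5 of~\cite{ncn} states that PDD converges in dual cost and in the
primal variables if $\alpha_i\le1/(nL_i)$. The main result there,
Theorem~III.8, states that for AsynPDD, $q(\Lambda(t))\to f^\star$ in
probability if $\alpha_i\le1/L_i$.

\section{Convergence of Partitioned Dual Decomposition}
\label{sec:analysis}

\subsection{A Common Argument for Both Algorithms}

Iteration~\eqref{eq:algorithm} has the form
\begin{equation}
  \Lambda(t+1)=\Lambda(t)+W(t)g(t),\qquad g(t)=A\,y(\Lambda(t)),
\label{eq:iteration}
\end{equation}
where $W(t)$ is diagonal, with $i$-th block $\alpha_iI$ if node $i$ is active
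and zero otherwise. For both algorithms the matrices $W(t)$ are bounded and
i.i.d., and their mean $\overline W$ is positive definite.

\begin{proposition}
\label{prop:main}
Under Assumptions~\ref{ass:cost} and~\ref{ass:sets}, suppose that for some
$\theta\in(0,2)$
\begin{equation}
  \|Au\|_{W(t)}^2\le\theta\|u\|_\sigma^2\qquad\text{for all $u$ and $t$}.
\label{eq:condition}
\end{equation}
Then, almost surely, $q(\Lambda(t))\uparrow f^\star$ and
$y(\Lambda(t))\to y^\star$.
\end{proposition}

\begin{proof}
We start from the quadratic growth inequality
\begin{equation}
  \LL(z,\Lambda)\ge q(\Lambda)+\tfrac12\|z-y(\Lambda)\|_\sigma^2,
  \qquad z\in X.
\label{eq:growth}
\end{equation}
Indeed, strong convexity at the point $(1-\tau)y(\Lambda)+\tau z\in X$ gives
\[
  q(\Lambda)\le(1-\tau)q(\Lambda)+\tau\LL(z,\Lambda)
  -\tfrac12\tau(1-\tau)\|z-y(\Lambda)\|_\sigma^2,
\]
and we subtract $q(\Lambda)$, divide by $\tau$ and let $\tau\downarrow0$. For
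$z=y^\star$, inequality~\eqref{eq:growth} reads
\begin{equation}
  f^\star-q(\Lambda)\ge\tfrac12\|y^\star-y(\Lambda)\|_\sigma^2\ge0.
\label{eq:gap}
\end{equation}
We now show that (i) the dual cost increases, (ii) the disagreements $g(t)$ are
square-summable, and (iii) the dual cost has a limit point that is at least
$f^\star$. By~\eqref{eq:gap}, (i) and (iii) imply both claims.

(i) Omit the index $t$, mark the next iterate by $+$, and write $y=y(\Lambda)$.
Apply~\eqref{eq:growth} with $z=y^+$, then~\eqref{eq:condition} with $u=y^+-y$,
and complete the square:
\begin{align}
  q(\Lambda^+)&=\LL(y^+,\Lambda)+g^\top Wg^+\notag\\
  &\ge q(\Lambda)+\tfrac1{2\theta}\|g^+-g\|_W^2+g^\top W(g^+-g)+\|g\|_W^2\notag\\
  &\ge q(\Lambda)+\big(1-\tfrac\theta2\big)\|g\|_W^2.
\label{eq:ascent}
\end{align}

(ii) Sum~\eqref{eq:ascent} over $t$ and use $q\le f^\star$. Since $W(t)$ is
independent of $g(t)$,
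\[
  \E\sum_t\|g(t)\|_{\overline W}^2=\E\sum_t\|g(t)\|_{W(t)}^2
  \le\frac{f^\star-q(\Lambda(0))}{1-\theta/2}.
\]
As $\overline W\succ0$ and $W(t)$ is bounded, almost surely
\begin{equation}
  \sum_t\|g(t)\|^2<\infty
  \quad\text{and}\quad
  S:=\sum_t\|\Lambda(t+1)-\Lambda(t)\|^2<\infty.
\label{eq:summable}
\end{equation}

(iii) Fix a trajectory satisfying~\eqref{eq:summable}. By Cauchy--Schwarz,
$\|\Lambda(t)\|\le\|\Lambda(0)\|+\sqrt{St}$. Since $\sum_t1/t$ diverges,
$\sqrt t\,\|g(t)\|\to0$ along a subsequence. Along it, $g(t)\to0$ and
$\Lambda(t)^\top g(t)\to0$. By compactness we may also assume that
$y(\Lambda(t))\to\bar y\in X$. Then $A\bar y=0$, so $\bar y$ is feasible. The
finite convex function $F$ is continuous, so along the subsequence
\[
  q(\Lambda(t))=F\big(y(\Lambda(t))\big)+\Lambda(t)^\top g(t)
  \;\longrightarrow\;F(\bar y)\ge f^\star.\qedhere
\]
\end{proof}

It remains to check the matrix inequality~\eqref{eq:condition} for each
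algorithm.

\subsection{The Synchronous Algorithm (PDD)}

\begin{theorem}
\label{thm:synch}
Under Assumptions~\ref{ass:cost} and~\ref{ass:sets}, let
$0<\alpha_i\le1/(nL_i)$ for all $i$. Then PDD satisfies
$q(\Lambda(t))\to f^\star$, and every copy $x_i^{(k)}(t)$,
$k\in\nbrs_i\cup\{i\}$, tends to $x_i^\star$.
\end{theorem}

\begin{proof}
Put $w_i=\sigma_i\|u^{(i)}\|^2$. By Cauchy--Schwarz,
$\|A_{ij}u\|^2\le(\|u^{(i)}\|+\|u^{(j)}\|)^2\le c_{ij}(w_i+w_j)$. Since
$L_i\ge\sqrt2\,c_{ij}$,
\[
  \|Au\|_{W(t)}^2\le\frac1{\sqrt2\,n}\sum_{i=1}^n\sum_{j\in\nbrs_i}(w_i+w_j)
  =\frac{\sqrt2}{n}\sum_{i=1}^nd_iw_i\le\sqrt2\,\|u\|_\sigma^2.
\]
Proposition~\ref{prop:main} applies with $\theta=\sqrt2$.
\end{proof}

\subsection{The Asynchronous Algorithm (AsynPDD)}

Let $\ell_i$ be the largest eigenvalue of the $d_i\times d_i$ matrix
\[
  H_i=\frac1{\sigma_i}\mathbf 1\mathbf 1^\top
  +\diag\Big(\frac1{\sigma_j}\Big)_{j\in\nbrs_i}.
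\]
Like $L_i$, it depends only on the convexity parameters of node $i$ and its
neighbors.

\begin{theorem}
\label{thm:asynch}
Under Assumptions~\ref{ass:cost} and~\ref{ass:sets}, let $0<\alpha_i<2/\ell_i$
for all $i$. Then AsynPDD satisfies $q(\Lambda(t))\uparrow f^\star$ and
$y(\Lambda(t))\to y^\star$ almost surely. In particular, for every
$\varepsilon>0$ and $\rho\in(0,1)$ there is $\bar t(\varepsilon,\rho)$ with
\[
  \Pr\big(|q(\Lambda(t))-f^\star|\le\varepsilon\big)\ge1-\rho
  \qquad\text{for all }t\ge\bar t(\varepsilon,\rho).
\]
The step-size condition at node $i$ holds if $\alpha_i\le1/(\sqrt{d_i}\,L_i)$.
When $d_i\le8$, it also holds under the original rule $\alpha_i\le1/L_i$.
\end{theorem}

\begin{proof}
Write $\|u\|_\sigma^2=u^\top\Sigma u$ with $\Sigma$ diagonal. Within $A_i$, the
rows $x_i^{(i)}-x_i^{(j)}$ share only the variable $x_i^{(i)}$, and each row
$x_j^{(i)}-x_j^{(j)}$ shares no variable with any other. Hence, after
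reordering, $A_i\Sigma^{-1}A_i^\top$ is block diagonal with blocks
$H_i\otimes I_{m_i}$ and $c_{ij}I_{m_j}$, $j\in\nbrs_i$. The $c_{ij}$ are the
diagonal entries of $H_i$, so they are at most $\ell_i$. Thus
$\|A_i\Sigma^{-1/2}\|^2=\ell_i$, and
\begin{equation}
  \|A_iu\|^2\le\ell_i\|u\|_\sigma^2\qquad\text{for all }u.
\label{eq:block}
\end{equation}
Proposition~\ref{prop:main} applies with $\theta=\max_i\alpha_i\ell_i$, and
almost sure convergence implies convergence in probability. The last two claims
follow from
\begin{equation}
  \ell_i\le\operatorname{tr}H_i=\sum_{j\in\nbrs_i}c_{ij}\le\sqrt{d_i/2}\;L_i,
\label{eq:trace}
\end{equation}
where the first inequality is strict for $d_i\ge2$ because $H_i\succ0$.
\end{proof}

\begin{remark}
The upper bounds on the step-sizes serve only to obtain~\eqref{eq:ascent}.
Suppose that, for a given problem, the $L_i$ really are block Lipschitz
constants of $\nabla q(\Lambda)=Ay(\Lambda)$, as the proof in~\cite{ncn}
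requires. For $\alpha_i\le1/L_i$, integrating the gradient along the step
gives~\eqref{eq:ascent} with $\theta=1$, and parts (ii) and (iii) apply
unchanged. Every instance within reach of the original argument is therefore
covered, whatever the degrees.
\end{remark}

\section{A Counterexample to the Original Step-size Rule}
\label{sec:example}

The $d_i$ multipliers $\lambda_i^{(i,j)}$ all act on the same variable
$x_i^{(i)}$, and their effects add up. This is why $\ell_i$ grows like $d_i$,
whereas $L_i$ in~\eqref{eq:L} grows like $\sqrt{d_i}$. The next result shows
that the degree bound in Theorem~\ref{thm:asynch} cannot be relaxed.

\begin{proposition}
\label{prop:example}
Suppose that $\GG$ has a node of degree $d\ge9$. There are a problem on $\GG$
satisfying all the assumptions of~\cite{ncn}, step-sizes
$0<\alpha_i\le1/L_i$ and a number $\varepsilon\in(0,q(0))$ such that AsynPDD,
started at $\Lambda(0)=0$, satisfies
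$\Pr(|q(\Lambda(t))-f^\star|\le\varepsilon)\le1/2$ for all $t$.
\end{proposition}

\begin{proof}
Call the node $1$, take scalar states, and set
\begin{align*}
  f_1&=\tfrac12\|y^{(1)}\|^2+x_1^{(1)}+1, & X_1&=[-1,1]\times\{0\}^d,\\
  f_j&=10\|y^{(j)}\|^2, & X_j&=\{0\},\qquad j\ne1.
\end{align*}
Thus $\sigma_1=1$ and $\sigma_j=20$. The origin is the only feasible point, it
lies in the relative interior of every $X_i$, and $f^\star=1$. Let $\sat$
denote projection onto $[-1,1]$, and put
$s=1+\sum_{j\in\nbrs_1}(\lambda_1^{(1,j)}-\lambda_1^{(j,1)})$. Then
$x_1^{(1)}=-\sat(s)$, all other copies vanish, $q(0)=1/2$, and
\begin{equation}
  f^\star-q(\Lambda)=-\min_{|x|\le1}\big(\tfrac12x^2+sx\big)
  \ge\tfrac12\sat(s)^2.
\label{eq:example_gap}
\end{equation}
Take $\alpha_1=1/L_1$, so that $a:=d\alpha_1=\frac{20}{21}\sqrt{d/2}>2$. Give
the other nodes a common step-size
$\beta\le\min\{1/2,\min_{j\ne1}1/L_j\}$, small enough that
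\[
  \kappa:=\frac1n\cdot\frac1{a-1}+\frac{n-1}n\cdot\frac1{1-\beta}<1.
\]

Initially $0<|s|\le a-\frac12$, and each update preserves this. If node $1$
fires, then $s^+=s-a\sat(s)$ has the sign opposite to $s$, and
\[
  \min\{(a-1)|s|,\tfrac12\}\le|s^+|\le a-1.
\]
If another node fires, then $s^+$ equals $s-\beta\sat(s)$ or $s$, so
$(1-\beta)|s|\le|s^+|\le|s|$. Consequently
\[
  \E\,|s(t+1)|^{-1}\le\kappa\,\E\,|s(t)|^{-1}+2,
\]
and by induction $\E\,|s(t)|^{-1}\le C:=2/(1-\kappa)$. Markov's inequality
gives $\Pr(|s(t)|\le1/(2C))\le1/2$. By~\eqref{eq:example_gap}, the claim holds
with $\varepsilon=1/(8C^2)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Both partitioned dual decomposition algorithms converge for the same reason.
The dual cost increases and is bounded, so the disagreements are
square-summable, and the multipliers then grow too slowly to sustain a duality
gap. This proves the synchronous theorem of~\cite{ncn} as stated, and the
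asynchronous one with a corrected step-size constant, almost sure convergence
and no constraint qualification. The uncorrected rule is valid for all problems
on a given graph exactly when its maximum degree is at most eight. Like the
statements in~\cite{ncn}, ours give no rate. For rates, the
analysis of~\cite{nesterov,luxiao} remains the appropriate tool.

\appendix[The Order of Updates in the Original Pseudocode]

The analysis in~\cite{ncn} identifies AsynPDD with
iteration~\eqref{eq:algorithm}, in which all primal values are current, and we
have done the same. Read literally, however, the pseudocode there has the
firing node broadcast its primal vector \emph{before} it changes its
multipliers. That vector stays out of date until the node or one of its
neighbors next fires. We show that the counterexample and the convergence proof
both extend to this reading, the latter under a smaller step-size bound. The
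initial broadcast is taken to be $y(\Lambda(0))$.

In Proposition~\ref{prop:example}, the only change concerns the first neighbor
to fire after node $1$. It uses the previous value of $s$, which has the
opposite sign, so that $|s|\le|s^+|\le a-1+\beta\le a-\frac12$. The invariant
and the bound on $\E\,|s(t)|^{-1}$ are unaffected.

Now suppose that $\alpha_i\ell_i<3/4$ for all $i$. By~\eqref{eq:trace}, this
includes the rule $\alpha_i\le1/(\sqrt{d_i}\,L_i)$. We claim that
$q(\Lambda(t))\to f^\star$ and $y(\Lambda(t))\to y^\star$ almost surely.

Let $y+e$ be the stack of last broadcast vectors, where $y=y(\Lambda)$, and put
$\Phi=q(\Lambda)-\frac3{10}\|e\|_\sigma^2$. When node $i$ fires, it adds
$\alpha_ih$ to $\Lambda_i$. Here $h=A_i(y+v)$, with $v^{(j)}=e^{(j)}$ for
$j\in\nbrs_i$ and $v^{(j)}=0$ otherwise. Put $u=y^+-y$. Afterwards
$e^{(i)+}=-u^{(i)}$, the errors of the neighbors are zero, and all other errors
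are unchanged. Since $A_iy^+=h+A_i(u-v)$, inequality~\eqref{eq:growth} gives
\begin{align*}
  \Phi^+-\Phi\ge{}&\Big[\tfrac12\|u\|_\sigma^2+\tfrac3{10}\|v\|_\sigma^2
  -\tfrac3{10}\sigma_i\|u^{(i)}\|^2\Big]\\
  &+\alpha_ih^\top A_i(u-v)+\alpha_i\|h\|^2+\tfrac3{10}\sigma_i\|e^{(i)}\|^2.
\end{align*}
The bracket is at least $\frac3{16}\|u-v\|_\sigma^2$. In block $i$ this holds
because $v^{(i)}=0$ and $\frac15\ge\frac3{16}$. In the other blocks it is
Cauchy--Schwarz, as $2+\frac{10}3=\frac{16}3$. Using~\eqref{eq:block} and
completing the square, we get
\[
  \Phi^+-\Phi\ge\alpha_i\big(1-\tfrac43\alpha_i\ell_i\big)\|h\|^2
  +\tfrac3{10}\sigma_i\|e^{(i)}\|^2.
\]
As $\Phi\le f^\star$, the sequence $\Phi(t)$ converges, and the sums
$\sum_t\|h(t)\|^2$ and $\sum_t\|e^{(i_t)}(t)\|^2$ are bounded by a
deterministic constant. Since $i_t$ is uniform and independent of the past,
\[
  \E\sum_t\|e(t)\|^2=n\,\E\sum_t\|e^{(i_t)}(t)\|^2<\infty.
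\]
Since $\|v(t)\|\le\|e(t)\|$, it follows that also
\[
  \E\sum_t\|g(t)\|^2=n\,\E\sum_t\|h(t)-A_{i_t}v(t)\|^2<\infty.
\]
Hence, almost surely, \eqref{eq:summable} holds and $e(t)\to0$, so that
$q(\Lambda(t))$ converges. Part (iii) of the proof of
Proposition~\ref{prop:main} uses only~\eqref{eq:summable}, and together
with~\eqref{eq:gap} it proves the claim.

\end{document}
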